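\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{The Fisher radius of confidence sets in high-dimensional PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study confidence sets for the leading spectral projector of a $p\times p$ covariance matrix, given $n$ Gaussian observations. The top eigenvalue is assumed to be at least twice the second, and the effective rank at most $n$. Size is measured in the Fisher metric that underlies the Wald statistic.

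The empirical projector has error $\OP(\sqrt{p/n})$ in this metric, whatever the smallest eigenvalue $\lambda_{\min}$. We show that confidence sets cannot always be this small. Without a lower bound on $\lambda_{\min}$, their minimax radius is infinite for $p>n$. It equals $(1+o(1))\log\frac{n}{n-p+1}$ if $p\le n$, $p/n\to1$ and the effective rank is $o(n)$, whereas the Wald ellipsoid with any non-random critical value needs a radius of order at least $\sqrt{p/(n-p+1)}$. When $\lambda_{\min}$ is bounded below, by any sufficiently small multiple of the permitted average eigenvalue, we find the minimax radius up to constants for all $p\notin\{n+1,n+2\}$.
\end{abstract}

\section{Introduction}

Inference in Principal Component Analysis (PCA) for Gaussian data of fixed dimension goes back to Anderson \cite{Anderson} and Mallows \cite{Mallows}. In high dimensions, much work has been done in the \emph{effective rank} setting, where complexity is measured by $\mathbf r(\Sigma)=\tr(\Sigma)/\|\Sigma\|$. Confidence sets and tests for spectral projectors have been obtained there from normal approximation \cite{KL3,KL4}, the bootstrap \cite{NSU,JW,SF} and Bayesian posteriors \cite{SS}. For spiked models with dimension proportional to $n$ see \cite{BDWW}, and for lower bounds on the length of intervals for a single linear functional see \cite{Agterberg}.

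L\"offler \cite{Loffler} proposed to shape the confidence set according to the Fisher information of the projector. He proved a Berry--Esseen bound for the Wald statistic with plug-in Fisher information. The information involves $\Sigma^{-1}$, and in order to estimate it he assumes $\lambda_{\min}\gtrsim\sqrt{\mathbf r(\Sigma)/n}$. For $\|\Sigma\|\asymp1$ and $\mathbf r(\Sigma)=o(n)$ this forces $p=o(n)$. His ellipsoid is designed to have radius of order $\sqrt{p/n}$ in the Fisher metric. We ask how far the conditions on $p$ and $\lambda_{\min}$ can be relaxed, by any method, if a radius of this order is to be kept, and what the best radius is once it is lost.

This note answers both questions for the leading projector, under a spectral gap and for $\mathbf r(\Sigma)\le n$. The radius $\sqrt{p/n}$ is attainable exactly when $p/n$ stays below a constant less than one, or $\lambda_{\min}$ is known to be comparable to the permitted average eigenvalue. Otherwise the confidence set must be of larger order than the estimation error. Our main contribution is a lower bound for all confidence sets, together with a construction that matches it in every dimension except possibly $p=n+1$ and $p=n+2$. As $p$ increases to $n$, the price of not knowing the Fisher information is only logarithmic, and we find its exact constant when $\mathbf r(\Sigma)=o(n)$. The Wald ellipsoid pays a polynomial price. We know of no earlier lower bound of this kind.

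Several ingredients are borrowed. Reweighting the Cholesky factor of a Wishart matrix is due to James and Stein \cite{JS}; see also \cite{EO}. Averaging inverses of random compressions of a sample covariance matrix was proposed by Marzetta, Tucci and Simon \cite{MTS}, and was used for testing in \cite{LJW}. The use of almost invariant priors on a triangular group is the Hunt--Stein method \cite{BM}.

\subsection{Set-up \& notation}

The rows of the $n\times p$ matrix $X$ are i.i.d.\ $N(0,\Sigma)$, where $\Sigma$ is positive definite with eigenvalues $\mu_1>\mu_2\ge\dots\ge\mu_p=\lambda_{\min}$. We put $\lambda=\mu_1$, let $\theta$ be a unit eigenvector for $\lambda$, and write $P=\theta\theta^T$ and $P^\perp=I-P$. The corresponding objects for $\hat\Sigma=W/n$, $W=X^TX$, are $\hat\lambda$, $\hat\theta$ and $\hat P$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $(A\otimes B)M=AMB^T$. We write $\mathcal W_k(N,\Gamma)$ for the Wishart law in dimension $k$ with $N$ degrees of freedom.

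Throughout, $n\ge10$, $p\ge2$, $q=p-1$, and the level $\alpha\in(0,1/2)$ is fixed. The constants $c,C$, and those implicit in $\lesssim$, depend only on $\alpha$. The notation $\xi=\OP(a)$ means that $\Pb(|\xi|>C_\delta a)\le\delta$ for every $\delta>0$, with $C_\delta$ independent of $n$, $p$ and all parameters. For $2\le r\le n\wedge p$ and $\ell\ge0$ we define
\[
\cS(r,\ell)=\big\{\Sigma\succ0:\ \mu_2\le\mu_1/2,\ \ \mathbf r(\Sigma)\le r,\ \ \lambda_{\min}\ge\ell\mu_1\big\},
\qquad \kappa=\frac{r}{p\ell}\in(0,\infty].
\]
Thus $\kappa$ is the ratio of the permitted average eigenvalue to the permitted smallest one.

\section{Main results}

As in \cite{Loffler}, the square root of the Fisher information for $P$ is
\[
\mathbb I(P)^{1/2}=\tfrac1{\sqrt2}\big(\Sigma^{-1/2}(\lambda I-\Sigma)\otimes P\Sigma^{-1/2}+\Sigma^{-1/2}P\otimes(\lambda I-\Sigma)\Sigma^{-1/2}\big).
\]
The Fisher distance from $P$ to a rank one projector $Q=uu^T$ is $d_\Sigma(Q)=\|\mathbb I(P)^{1/2}(Q-P)\|_F$. Expanding gives
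\begin{equation}\label{d}
d_\Sigma(Q)^2=\langle u,\theta\rangle^2\,\frac{\|\Sigma^{-1/2}(\lambda I-\Sigma)u\|^2}{\lambda}
=\langle u,\theta\rangle^2\Big(\lambda u^T\Sigma^{-1}u+\frac{u^T\Sigma u}{\lambda}-2\Big).
\end{equation}
The Wald statistic of \cite{Loffler} is $n\,d_{\hat\Sigma}(P)^2$. Since $d_\Sigma$ vanishes for $u\perp\theta$, we also use the seminorm $D_\Sigma(u)=\sqrt\lambda\,\|\Sigma^{-1/2}P^\perp u\|$. On $\cS(r,0)$, for unit vectors $u$,
\begin{equation}\label{D}
\tfrac12|\langle u,\theta\rangle|\,D_\Sigma(u)\le d_\Sigma(uu^T)\le D_\Sigma(u),
\qquad D_\Sigma(u)\ge\sqrt{\lambda/\mu_2}\;\|P^\perp u\|.
\end{equation}
We prove lower bounds for $d_\Sigma$ and upper bounds for $D_\Sigma$, so the degeneracy plays no role in the results.

For point estimation, neither $\lambda_{\min}$ nor the threshold $p=n$ causes any difficulty.

\begin{lemma}\label{est}
Uniformly over $\cS(r,0)$, we have $d_\Sigma(\hat P)\le D_\Sigma(\hat\theta)=\OP(\sqrt{p/n})$.
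\end{lemma}

This does not yield a confidence set, because the metric depends on $\Sigma$. We say that a measurable data-dependent set $\cC$ of rank one projectors \emph{has radius $\rho$} over $\cS(r,\ell)$ if
\[
\inf_{\Sigma\in\cS(r,\ell)}\Pb_\Sigma\Big(P\in\cC\ \text{ and }\ \sup_{Q\in\cC}d_\Sigma(Q)\le\rho\Big)\ge1-\alpha .
\]
Let $\rho^*(r,\ell)$ be the infimum of all $\rho$ for which such a set exists, with $\inf\emptyset=\infty$. We first make no assumption on $\lambda_{\min}$.

\begin{thm}\label{sharp}
Let $2\le r\le n\wedge p$.
\begin{enumerate}
\item[(i)] If $p>n$, then $\rho^*(r,0)=\infty$.
\item[(ii)] If $p\le n$, then $\rho^*(r,0)\ge\log\frac{n}{n-p+1}-C$.
\item[(iii)] If $p\le n$, $p/n\to1$ and $r=o(n)$ as $n\to\infty$, then
\[
\rho^*(r,0)=(1+o(1))\log\frac n{n-p+1}.
\]
\end{enumerate}
\end{thm}

The lower bounds hold already for $r=2$, so a small effective rank does not help. The next result shows that recalibrating the Wald statistic does not reach this rate.

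\begin{prop}\label{wald}
Let $2\le r\le p\le n$ and let $t,\eta>0$ be non-random. If the set $\{Q:\ d_{\hat\Sigma}(Q)^2\le t,\ \|Q-\hat P\|_F\le\eta\}$ has radius $\rho$ over $\cS(r,0)$, then $\rho\ge c\sqrt{p/(n-p+1)}$.
\end{prop}

At $p=n$ the Wald ellipsoid therefore needs a radius of order at least $\sqrt n$. The optimal radius is of order $\log n$, and the estimation error is $\OP(1)$.

We now describe the effect of a lower bound on $\lambda_{\min}$. With the conventions $\log_+=0\vee\log$ and $\infty\cdot0=0$, put
\[
\psi(k)=\sqrt{\frac pn}+\log_+\Big(\kappa\wedge\frac n{|n-p|+1}\Big)+\sqrt{\frac{\kappa\,k_+}{n}} .
\]

\begin{thm}\label{rate}
There is a constant $\kappa_0=\kappa_0(\alpha)$ such that, for all $2\le r\le n\wedge p$ and all $\ell\ge0$ with $\kappa\ge\kappa_0$,
\[
c\,\psi(p-n-2)\le\rho^*(r,\ell)\le C\,\psi(p-n).
\]
In particular, $\rho^*(r,\ell)\asymp\psi(p-n)$ whenever $p\notin\{n+1,n+2\}$.
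\end{thm}

Some lower bound on $\kappa$ is needed, since the class is empty for $\kappa<1$. In the two exceptional dimensions the bounds still agree if $\kappa\le n\log^2n$, and Theorem \ref{sharp} covers $\kappa=\infty$. We do not determine the rate there for the remaining values of $\kappa$.

It follows from Theorem \ref{rate} that, as $n\to\infty$ under its assumptions,
\[
\rho^*(r,\ell)=O\big(\sqrt{p/n}\big)\quad\text{if and only if}\quad \kappa\wedge\frac{n}{(n-p)_++1}=O(1).
\]
As far as the order of the radius is concerned, this is the necessary and sufficient replacement for the condition on $\lambda_{\min}$ in \cite{Loffler}.

Consider eigenvalues $\mu_i\asymp i^{-\beta}$ with $\mu_2\le\mu_1/2$. For $0\le\beta<1$ we may take $r\asymp p^{1-\beta}$ and $\ell\asymp p^{-\beta}$, so that $\kappa\asymp1$. The radius $\sqrt{p/n}$ is then attainable as long as $r\le n$, while the theorem of \cite{Loffler} needs $p^{3/2+\beta}=o(n)$. For $\beta>1$ we have $r\asymp1$ and $\kappa\asymp p^{\beta-1}$. Over the corresponding class $\cS(r,\ell)$, the minimax radius is of order $1$, $\log n$ and $n^{(\beta-1)/2}$ at $p=n/2$, $p=n$ and $p=2n$ respectively. Unlike \cite{Loffler}, we treat only the leading projector, and we guarantee coverage at least $1-\alpha$ rather than asymptotically exact coverage.

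For $p>n/2$ the optimal sets are built as follows. Let $m_j=n-j+1$ and $J\le n\wedge p$. For an orthogonal $p\times p$ matrix $O$, let $O_j$ consist of its first $j$ columns and put $\Omega_j=O_j(O_j^TWO_j)^{-1}O_j^T$. Let $\E_O$ denote the average over Haar measure if $J<p$, and evaluation at $O=I$ if $J=p$. Define
\[
M_J(u)=\E_O\Big[\sum_{j<J}u^T\Omega_ju+m_J\,u^T\Omega_Ju\Big],\qquad N_J(u)=\E_O\|u-W\Omega_Ju\|^2,
\]
and, for thresholds $t_1,t_2$ chosen in the proofs,
\begin{equation}\label{set}
\cC_J=\big\{uu^T:\ \|u\|=1,\ \ \hat\lambda M_J(u)\le t_1,\ \ N_J(u)\le t_2\big\}.
\end{equation}
If $J=p$, then $N_p=0$ and $M_p(u)=u^TL^{-T}\diag(m_j)L^{-1}u$, where $W=LL^T$ is the Cholesky decomposition. So the plug-in precision matrix $\hat\Sigma^{-1}=L^{-T}(nI)L^{-1}$ is replaced by one in which each Cholesky coordinate is weighted by its own degrees of freedom.

\section{Proofs}

We begin by stating the known results that we use. By \cite{KL2} and \cite{KL1}, for $\mathbf r(\Sigma)\le n$,
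\[
\E\|\hat\Sigma-\Sigma\|\lesssim\lambda\sqrt{\mathbf r(\Sigma)/n},\qquad\|\hat P-P\|\le4\|\hat\Sigma-\Sigma\|/(\mu_1-\mu_2).
\]
Moreover $\hat\lambda\ge\theta^T\hat\Sigma\theta\sim\lambda\chi^2_n/n$. Hence, on $\cS(r,0)$,
\begin{equation}\label{basic}
\|P^\perp\hat\theta\|=\OP(\sqrt{r/n}),\qquad\hat\lambda/\lambda=1+\OP(\sqrt{r/n}),\qquad\lambda/\hat\lambda=\OP(1).
\end{equation}

For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ \cite{DS}. If $B$ is an $a\times b$ matrix with independent $N(0,b_{ij}^2)$ entries and $0<\varepsilon\le1/2$, then by \cite[Theorem 3.1]{BvH}
\begin{equation}\label{bvh}
\E\|B\|\le(1+\varepsilon)\Big(\sigma_1+\sigma_2+\frac{5\max_{ij}|b_{ij}|}{\sqrt{\log(1+\varepsilon)}}\sqrt{\log(a\wedge b)}\Big),
\end{equation}
where $\sigma_1$ and $\sigma_2$ are the largest Euclidean norms of a row and of a column of $(b_{ij})$.

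If $V\sim\mathcal W_k(N,\Gamma)$, $N\ge k$ and $x\ne0$, then \cite[Section 3.2]{Muirhead}
\begin{equation}\label{wishart}
\frac{x^T\Gamma^{-1}x}{x^TV^{-1}x}\sim\chi^2_{N-k+1},\qquad\E V^{-1}=\frac{\Gamma^{-1}}{N-k-1}\quad(N\ge k+2).
\end{equation}
We also use Bartlett's decomposition from the same source.

Finally, a solvable Lie group is amenable. Hence it carries probability measures $\pi_1,\pi_2,\dots$ such that, for each fixed group element, the total variation distance between $\pi_k$ and its right translate by that element tends to zero \cite{Greenleaf,BM}.

The next lemma records two elementary estimates.

\begin{lemma}\label{elem}
(a) If $A\succeq0$, $A\neq0$, and $g$ is standard Gaussian, then $\Pb(g^TAg\le\varepsilon\tr A)\le\sqrt{e\varepsilon}$.

(b) If $V\sim\mathcal W_k(N,I)$ and $z>0$, then $z\,\E\tr(V+zI)^{-1}\le(k-N)_++2+2\sqrt{kz}$.
\end{lemma}

\begin{proof}
For (a), note that $\E e^{-tg^TAg}\le(1+2t\tr A)^{-1/2}$, and apply Markov's inequality with $t=1/(2\varepsilon\tr A)$.

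For (b), let $m=\lceil\sqrt{kz}\rceil$ and add $i=(k-N)_++1+m$ independent observations to $V$. This gives $V_1\sim\mathcal W_k(N+i,I)$ with $V_1-V$ of rank at most $i$. By interlacing, $\tr(V+zI)^{-1}\le i/z+\tr V_1^{-1}$. By \eqref{wishart}, $\E\tr V_1^{-1}\le k/m$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{est}]
The vector $Y=X\theta$ is independent of $G=XP^\perp\Sigma^{-1/2}$, whose rows are standard Gaussian on $\theta^\perp$. The eigenvalue equation gives
\[
n\hat\lambda\,\Sigma^{-1/2}P^\perp\hat\theta=G^TX\hat\theta=\langle\hat\theta,\theta\rangle G^TY+G^TXP^\perp\hat\theta .
\]
We have $\E\|G^TY\|^2=nq\lambda$, $\|G\|=\OP(\sqrt n+\sqrt p)$ and $\|X\|=(n\hat\lambda)^{1/2}$. By \eqref{basic},
\[
D_\Sigma(\hat\theta)=\OP\big(\sqrt{p/n}+(1+\sqrt{p/n})\sqrt{r/n}\big).
\]
This is $\OP(\sqrt{p/n})$ because $r\le n\wedge p$.
\end{proof}

For the upper bounds we need two lemmas. The first shows that $M_J$ and $N_J$ control the unknown norm $\|\Sigma^{-1/2}\cdot\|$. The second shows that they are small at $\theta$. We write
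\[
s=\frac{p-J}{p},\qquad H_J=\sum_{j\le J}\frac1{m_j}\le\Lambda_J:=1+\log\frac n{m_J}.
\]

\begin{lemma}\label{dom}
There is a random variable $b$ such that, almost surely, for all $u\in\R^p$,
\[
\|\Sigma^{-1/2}u\|\le b\sqrt{M_J(u)}+\sqrt{sN_J(u)/\lambda_{\min}},
\]
and $\E b^2\lesssim\Lambda_J+(p-n)_+/m_J$. If $J=p\le n$ and $p/n\to1$, then $b\le(1+o_\Pb(1))\sqrt{H_p}$.
\end{lemma}

\begin{proof}
Fix $O$. Write $O^T\Sigma O=\Lambda\Lambda^T$ with $\Lambda$ lower triangular, and $XO=G\Lambda^T$ with $G$ standard Gaussian. Gram--Schmidt applied to the first $J$ columns of $G$ gives an $n\times J$ matrix $F$ with orthonormal columns. The $p\times J$ matrix $T=G^TF$ has independent entries, with $T_{jj}^2\sim\chi^2_{m_j}$, $T_{ij}\sim N(0,1)$ for $i>j$, and $T_{ij}=0$ for $i<j$.

Let $L_J$ be the top $J\times J$ block of $\Lambda T$. It is lower triangular, and $XO_J=FL_J^T$. Put $a=L_J^{-1}O_J^Tu$ and $y=W\Omega_Ju$. Then
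\[
O^Ty=\Lambda Ta,\qquad O_J^T(u-y)=0,\qquad u^T\Omega_ju=\sum_{i\le j}a_i^2\quad(j\le J).
\]
In particular $M_J(u)=\E_O\sum_im_ia_i^2$. With $B=T\diag(m_j^{-1/2})$ we also have
\[
\|\Sigma^{-1/2}y\|=\|Ta\|\le\|B\|\Big(\sum_im_ia_i^2\Big)^{1/2}.
\]
Set $b^2=\E_O\|B\|^2$ and $\Pi=I-O_JO_J^T$, so that $\E_O\Pi=sI$. For every $v$, the Cauchy--Schwarz inequality gives
\[
\langle v,u\rangle=\E_O\big[\langle v,y\rangle+\langle\Pi v,u-y\rangle\big]\le\|\Sigma^{1/2}v\|\,b\sqrt{M_J(u)}+\|v\|\sqrt{sN_J(u)}.
\]
Taking $v=\Sigma^{-1}u$ proves the first claim.

We now bound $\|B\|$. Its diagonal part has squared norm $\max_jT_{jj}^2/m_j$. This has bounded expectation because $\sum_m\E(\chi^2_m/m-1)^4<\infty$.

Split the strictly lower part into blocks $B_k$, consisting of the columns with $2^k\le m_j<2^{k+1}$. The block $B_k$ has at most $2^k$ columns and at most $(p-n)_++2^{k+1}$ non-zero rows, and its entries have variance at most $2^{-k}$. Increasing the variances of independent centred Gaussian entries increases the expected squared norm, by Jensen's inequality. Hence $\E\|B_k\|^2\lesssim1+(p-n)_+2^{-k}$. The squared norm of a matrix is at most the sum of the squared norms of its column blocks. Summing over $k$ gives the bound on $\E b^2=\E\|B\|^2$.

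Finally, let $J=p\le n$ and $p/n\to1$, so that $b=\|B\|$ and $H_p\to\infty$. Apply \eqref{bvh} to those columns of the strictly lower part for which $m_j\ge\log n$. There $\sigma_1^2\le H_p$, $\sigma_2^2\le\max_j(p-j)/m_j\le1$, and all variances are at most $1/\log n$. By Gaussian concentration, this part has norm at most $(1+\varepsilon)(\sqrt{H_p}+C_\varepsilon)+\OP(1)$.

Columns with $m_j<\log n$ exist only if $H_p\ge\log(n/\log n)$. By the block estimate they contribute $\OP(\sqrt{1+\log\log n})=o_\Pb(\sqrt{H_p})$. As $\varepsilon$ is arbitrary, the last claim follows.
\end{proof}

\begin{lemma}\label{cov}
Let $\Sigma\in\cS(r,0)$. Suppose that either $J=p\le n$, or $n/2\le J<p$ and $m_J\ge5$. Then
\[
\lambda M_J(\theta)\le H_J+\OP(1),\qquad\E N_J(\theta)\lesssim sr/m_J .
\]
\end{lemma}

\begin{proof}
We have $O_j(O_j^T\Sigma O_j)^{-1}O_j^T\preceq\Sigma^{-1}$ and $\theta^T\Sigma^{-1}\theta=1/\lambda$. So for fixed $O$, \eqref{wishart} gives $\lambda\,\theta^T\Omega_j\theta\le\xi_j$ with $1/\xi_j\sim\chi^2_{m_j}$. For $m_j\ge5$ we have $\E|\xi_j-1/m_j|\lesssim m_j^{-3/2}$, which is summable, and $\E m_j\xi_j\le5/3$. Terms with $m_j\le4$ occur only if $J=p$. In that case there is no averaging, and each of these terms is $\OP(1)$. This proves the first claim.

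For the second claim we may assume $J<p$. Write $O=(O_J,O_c)$, and let $\theta_1,\theta_2$ and $\Sigma_{11},\dots,\Sigma_{22}$ be the corresponding blocks of $O^T\theta$ and $O^T\Sigma O$. Put $\Xi=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}$. Given $O$ and $XO_J$, the vector $O_c^T(\theta-W\Omega_J\theta)$ is Gaussian with mean $e=\theta_2-\Sigma_{21}\Sigma_{11}^{-1}\theta_1$ and covariance $(\theta^T\Omega_J\theta)\,\Xi$. Since $\E_O\tr\Xi\le\E_O\tr\Sigma_{22}\le sr\lambda$, we get
\[
\E N_J(\theta)\le\frac{sr}{m_J-2}+\E_O\|e\|^2 .
\]
The second block of the equation $\Sigma^{-1}\theta=\theta/\lambda$ reads $\Xi^{-1}e=\theta_2/\lambda$. As $\|\Xi\|\le\lambda$,
\[
\lambda\|e\|^2\le\theta_2^T\Xi\theta_2=\min_x\|\Sigma^{1/2}(O_c\theta_2+O_Jx)\|^2\le z^T\Sigma z,
\qquad z=O_c\theta_2-\frac{\|\theta_2\|^2}{\|\theta_1\|^2}O_J\theta_1 .
\]
The vector $z$ is orthogonal to $\theta$, and its law is invariant under the orthogonal maps that fix $\theta$. Moreover $\|z\|^2=\|\theta_2\|^2/\|\theta_1\|^2$ has mean $(p-J)/(J-2)$. Therefore
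\[
\E_O\|e\|^2\le\frac{p-J}{J-2}\cdot\frac{r-1}{p-1}\le\frac{sr}{J-2}\lesssim\frac{sr}{m_J}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{sharp} and \ref{rate}]
Suppose first that $p\le n/2$, and use the set
\[
\big\{uu^T:\ \hat\lambda\|\hat\Sigma^{-1/2}(I-\hat P)u\|^2\le Cp/n\big\}.
\]
Here $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ and its inverse have norm $\OP(1)$. With $\gamma=\langle\theta,\hat\theta\rangle$, \eqref{D} gives
\[
\lambda\|\Sigma^{-1/2}(I-\hat P)\theta\|^2=(1-\gamma^2)^2+\gamma^2D_\Sigma(\hat\theta)^2\le2D_\Sigma(\hat\theta)^2.
\]
So by Lemma \ref{est} and \eqref{basic} the set contains $P$ with probability at least $1-\alpha/2$, if $C$ is large. Uniformly over its elements,
\[
D_\Sigma(u)\le D_\Sigma(\hat\theta)+\sqrt\lambda\,\|\Sigma^{-1/2}(I-\hat P)u\|=\OP(\sqrt{p/n}).
\]

Now let $p>n/2$, and use the set \eqref{set} with $t_1=C\Lambda_J$ and $t_2=Csr/m_J$, where $J$ is as in Lemma \ref{cov}. Note that $D_\Sigma(u)\le\sqrt\lambda\|\Sigma^{-1/2}u\|$. By \eqref{basic} and Lemmas \ref{dom} and \ref{cov}, the set has a radius $\rho$ with
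\begin{equation}\label{radius}
\rho^2\lesssim\Lambda_J\Big(\Lambda_J+\frac{(p-n)_+}{m_J}\Big)+\frac{\kappa(p-J)^2}{p\,m_J}.
\end{equation}

If $p\le n$ and $n/\kappa\le n-p+5$, take $J=p$. Then $\kappa\ge n/(5m_p)$, so $\rho\lesssim\Lambda_p\lesssim\psi(0)$.

In all other cases we may assume $2\le\kappa<\infty$. Put $k=\max\{5,\,p-n,\,n/\kappa\}$ and define $J$ by $m_J=\lceil k\wedge(n/2)\rceil$. Then $n/2\le J<p$ and $m_J\ge5$.
\begin{itemize}
\item Suppose $k\le n/2$. Then $m_J\ge\max\{n/\kappa,\,(|n-p|+1)/2\}$ and $(p-n)_+\le m_J$, so the first term in \eqref{radius} is $\lesssim\psi(0)^2$. Also $p-J\le2m_J$, so the second term is $\lesssim\kappa k/n\lesssim1+\kappa(p-n)_+/n$.
\item Suppose $k>n/2$. Then $p>3n/2$ and $m_J\asymp n$, so $\rho^2\lesssim\kappa p/n\lesssim\kappa(p-n)/n$.
\end{itemize}
This proves the upper bound in Theorem \ref{rate}.

For Theorem \ref{sharp}(iii), take $J=p$, $t_1=(1+\varepsilon)H_p$ and $t_2=0$. Now $\hat\lambda/\lambda\to1$ in probability and $H_p\to\infty$. By Lemma \ref{cov} the coverage tends to one. By Lemma \ref{dom}, $D_\Sigma(u)\le(1+\varepsilon)H_p$ on all of $\cC_p$ with probability tending to one. Both statements are uniform over the class, and $H_p\le1+\log\frac n{n-p+1}$.
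\end{proof}

We turn to the lower bounds. The idea is to draw two parameters from the posterior, coupled so that the projector of the second is far from that of the first in the metric of the first. Objects associated with $\Sigma'$ carry a prime.

\begin{lemma}\label{couple}
Let $X,\Sigma,\Sigma'$ be defined on one probability space. Suppose that the laws of $(X,\Sigma)$ and $(X,\Sigma')$ are each within total variation distance $\varepsilon$ of a law under which $X$, given the second component, is a Gaussian sample with that covariance. If
\[
\Pb\big(\Sigma,\Sigma'\in\cS(r,\ell),\ d_\Sigma(P')>\rho\big)>2\alpha+2\varepsilon,
\]
then $\rho^*(r,\ell)\ge\rho$.
\end{lemma}

\begin{proof}
Suppose that $\cC$ has radius $\rho$. On the event in the display, either $P'\notin\cC$ or $\sup_{Q\in\cC}d_\Sigma(Q)>\rho$. Each of these has probability at most $\alpha+\varepsilon$ when intersected with $\{\Sigma,\Sigma'\in\cS(r,\ell)\}$. This is a contradiction.
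\end{proof}

For $h\in\R^q$ and a $q\times q$ matrix $\Gamma\succ0$, let
\[
\Sigma(h,\Gamma)=\begin{pmatrix}1&h^T\\h&hh^T+\Gamma\end{pmatrix}.
\]
Under this covariance $X=(Y,Z)$, where $Y\sim N(0,I_n)$ and the rows of $Z-Yh^T$ are i.i.d.\ $N(0,\Gamma)$, independent of $Y$. For $u=(1,x)/\sqrt{1+\|x\|^2}$ we have
\begin{equation}\label{inv}
u^T\Sigma(h,\Gamma)^{-1}u=\frac{1+\|\Gamma^{-1/2}(x-h)\|^2}{1+\|x\|^2}.
\end{equation}

\begin{lemma}\label{reg}
Let $\Sigma=\Sigma(h,\Gamma)$ with $\|h\|\le1/4$ and $\|\Gamma\|\le1/4$.

(a) We have $\lambda\ge1$ and $\mu_2\le\|\Gamma\|$. If $\tr\Gamma\le r-1$ and $\Gamma\succeq3\ell I$, then $\Sigma\in\cS(r,\ell)$.

(b) The vector $\theta$ is proportional to $(1,\tilde h)$, where $\tilde h=\lambda(\lambda I-\Gamma)^{-1}h$. Moreover $\|\tilde h\|\le1/3$ and $\lambda=1+\langle h,\tilde h\rangle$.

(c) If $u$ is as in \eqref{inv} and $\|x\|\le1/3$, then
\[
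d_\Sigma(uu^T)\ge\tfrac13\|\Gamma^{-1/2}(x-h)\|-1,\qquad d_\Sigma(uu^T)\ge\tfrac13\|\Gamma\|^{-1/2}\|x-\tilde h\|.
\]
\end{lemma}

\begin{proof}
The matrix $\Sigma$ is the sum of $(1,h)(1,h)^T$ and $0\oplus\Gamma$. Hence $1+\|h\|^2\le\lambda\le21/16$, $\mu_2\le\|\Gamma\|$ and $\mathbf r(\Sigma)\le1+\tr\Gamma$. Also $\Sigma=K(1\oplus\Gamma)K^T$ with $K=\left(\begin{smallmatrix}1&0\\h&I\end{smallmatrix}\right)$ and $\|K^{-1}\|\le5/4$. Thus $\lambda_{\min}/\lambda\ge\lambda_{\min}(\Gamma)/3$, which proves (a).

The first coordinate of $\theta$ is non-zero because $\lambda>\|\Gamma\|$. Part (b) is then the eigenvalue equation.

For (c), we have $|\langle u,\theta\rangle|\ge0.8$, so $d_\Sigma(uu^T)\ge0.4\,D_\Sigma(u)$ by \eqref{D}. The first bound follows from $D_\Sigma(u)^2\ge u^T\Sigma^{-1}u-1$ and \eqref{inv}. Lagrange's identity gives $\|P^\perp u\|\ge0.9\|x-\tilde h\|$, and the second bound follows from \eqref{D}.
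\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}(i) and (ii)]
Together with the upper bound above, (ii) also gives (iii).

\emph{Step 1: reduction to a coupling problem.} Let $\mathcal G$ be the solvable group of affine maps $\mathsf a=(h,\Lambda):x\mapsto h+\Lambda x$ of $\R^q$, where $\Lambda$ is lower triangular with positive diagonal. We associate with $\mathsf a$ the covariance $\Sigma(h,\Lambda\Lambda^T)$, under which $Z=Yh^T+G\Lambda^T$ with $G$ standard Gaussian.

Let $m=q\wedge(n-1)$. Gram--Schmidt applied to $Y$ and the first $m$ columns of $G$ gives
\[
G=Yg^T/\|Y\|+FT^T .
\]
Here $F$ is $n\times m$ with orthonormal columns, $g\sim N(0,I_q)$, and $T$ is $q\times m$ and vanishes above the diagonal. Further, $T_{jj}^2\sim\chi^2_{n-j}$ and $T_{ij}\sim N(0,1)$ for $i>j$. The pair $(Y,F)$, the vector $g$ and the entries of $T$ are independent.

If $q\ge n$, we make $T$ square by appending the columns $\omega e_n,\dots,\omega e_q$, for an arbitrary $\omega>0$. Then $\mathsf u=(g/\|Y\|,T)\in\mathcal G$. Since
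\[
Z=Y\big(h+\Lambda g/\|Y\|\big)^T+F(\Lambda T_{\cdot,\le m})^T,
\]
we have $X=\Phi(Y,F,\mathsf a\mathsf u)$ for a fixed map $\Phi$ that does not depend on $\omega$.

Let $(g,T)$ and $(g',T')$ be any two versions of this pair, possibly with different values $\omega,\omega'$, that are jointly independent of $(Y,F)$. Let $\mathsf u,\mathsf u'$ be the corresponding group elements. Draw $\mathsf b\sim\pi_k$ independently of everything else, where the $\pi_k$ are almost right invariant on $\mathcal G$. Put
\[
\mathsf a=\mathsf b\mathsf u^{-1}=(h,\Lambda),\qquad\mathsf a'=\mathsf b\mathsf u'^{-1}=(h',\Lambda').
\]
By dominated convergence, the law of $(\mathsf a,Y,F,\mathsf u)$ is within total variation distance $\varepsilon_k\to0$ of the law in which $\mathsf a\sim\pi_k$ is independent of $(Y,F,\mathsf u)$. The same holds for $(\mathsf a',Y,F,\mathsf u')$. So for every $\sigma>0$, Lemma \ref{couple} applies with $\varepsilon=\varepsilon_k$ to
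\[
X=\Phi(Y,F,\sigma\mathsf b),\qquad\Sigma=\Sigma(\sigma h,\sigma^2\Lambda\Lambda^T),\qquad\Sigma'=\Sigma(\sigma h',\sigma^2\Lambda'\Lambda'^T).
\]

Let $\sigma\to0$. By Lemma \ref{reg}, almost surely $\Sigma,\Sigma'\in\cS(2,0)$ for all small $\sigma$, and $\theta'$ is proportional to $(1,\sigma h'+O(\sigma^3))$. By \eqref{d} and \eqref{inv}, $d_\Sigma(P')$ converges to
\[
\Delta:=\|\Lambda^{-1}(h'-h)\|=\|\mathsf u\mathsf u'^{-1}(0)\|=\frac{\|g-Tx\|}{\|Y\|},\qquad x=T'^{-1}g'.
\]
The variable $\Delta$ does not depend on $k$. Letting $k\to\infty$ we conclude that
\begin{equation}\label{Delta}
\Pb(\Delta>\rho)>2\alpha\quad\Longrightarrow\quad\rho^*(r,0)\ge\rho .
\end{equation}

\emph{Step 2: the case $p>n$.} Take the two versions independent, with $\omega=1$, and let $\omega'\to0$. The coordinates $x_1,\dots,x_{n-1}$ do not depend on $\omega'$, while $|x_n|\to\infty$ almost surely. Hence $(Tx)_n=\sum_{j<n}T_{nj}x_j+x_n$ diverges, and so does $\Delta$. Now (i) follows from \eqref{Delta}.

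\emph{Step 3: the case $p\le n$.} Put $\beta_j=(1+\sum_{i<j}x_i^2)^{-1}$ and
\[
\zeta_j=\sqrt{\beta_j}\Big(g_j'-\sum_{i<j}T'_{ji}x_i\Big),\qquad\text{so that}\qquad x_j=\frac{\zeta_j}{\sqrt{\beta_j}\,T'_{jj}} .
\]
Given the first $j-1$ rows of $(g',T')$ and the whole diagonal of $T'$, the variable $\zeta_j$ is $N(0,1)$. So the $\zeta_j$ are i.i.d.\ and independent of that diagonal. We may therefore couple the two versions by
\[
T_{qj}=\zeta_j\quad(j<q),\qquad T_{qq}=T'_{qq},
\]
drawing $g$ and the other entries of $T$ independently. Define $\eta_j>0$ by $\eta_j^{-2}=n\beta_jT_{jj}'^2/(n-j)^2$. Then
\begin{equation}\label{row}
\frac{(Tx)_q}{\sqrt n}=\sum_{j<q}\frac{\zeta_j^2\eta_j}{n-j}+\frac{\zeta_q}{\sqrt{n\beta_q}} .
\end{equation}

By \eqref{wishart}, $\sum_{i<j}x_i^2$ is distributed as a ratio $\chi^2_{j-1}/\chi^2_{n-j+1}$ of independent variables. In particular, the last term in \eqref{row} is $\OP(1)$. It also follows that $\beta_j$ has a Beta law (with $\beta_1=1$), and it is independent of $T'_{jj}$. With $N=n-j$ we obtain
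\[
\E\eta_j^{-2}=1+\frac1N,\qquad\E\eta_j^{-4}\le\Big(1+\frac1N\Big)\Big(1+\frac2N\Big)\Big(1+\frac3N\Big).
\]
Thus $\E(1-\eta_j)_+\le\E|\eta_j^{-2}-1|\lesssim N^{-1/2}$. The sum in \eqref{row} is at least
\[
\sum_{j<q}\frac1{n-j}+\sum_{j<q}\frac{\zeta_j^2-1}{n-j}-\sum_{j<q}\frac{\zeta_j^2(1-\eta_j)_+}{n-j}.
\]
The first of these sums is at least $\log\frac n{n-p+1}-\log2$. The second has mean zero and bounded variance. The third has bounded mean, because $\zeta_j$ and $\eta_j$ are independent.

Finally, $\Delta\ge((Tx)_q-g_q)/\|Y\|$ and $\sqrt n/\|Y\|=1+\OP(n^{-1/2})$. Hence $\Delta\ge\log\frac n{n-p+1}-\OP(1)$, and (ii) follows from \eqref{Delta}.
\end{proof}

The priors $\pi_k$ give no control of $\lambda_{\min}$. For Theorem \ref{rate} we use instead a conjugate prior with a single small eigenvalue.

\begin{proof}[Proof of the lower bound in Theorem \ref{rate}]
Since $\rho^*(r,\ell)$ is non-increasing in $\ell$, it is enough to treat $\ell>0$. Put
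\[
\delta=\frac{1-2\alpha}{40},\qquad\sigma^2=\frac{\delta r}{p},\qquad\kappa_0=\frac{12}{\delta^2},\qquad\kappa_1=\frac{\kappa}{\kappa_0}\ge1 .
\]
We take $\Sigma=\Sigma(h,\Gamma)$, where $\Gamma=\sigma^2(I+ww^T)^{-1}$ for a random $w\in\R^q$, and $h\mid w\sim N(0,\Gamma/n)$. Then
\begin{equation}\label{post}
h\mid(X,w)\sim N(\hat h,\Gamma/\nu),\qquad\nu=n+\|Y\|^2=\OP(n),\qquad\hat h=Z^TY/\nu .
\end{equation}
Always $\|\Gamma\|\le1/4$ and $\tr\Gamma\le r-1$. Since $\E\|h\|^2\le\delta$, we have $\Pb(\|h\|>1/4)\le16\delta$. We will choose the law of $w$ so that
\begin{equation}\label{w}
\E\|w\|^2\le2\kappa_1 .
\end{equation}
Then $1+\|w\|^2\le\delta\kappa/3$, and hence $\Gamma\succeq3\ell I$, with probability at least $1-\delta$.

Consequently, for any two coupled draws from this model there is an event $\mathcal E$ of probability at least $1-34\delta$ on which Lemma \ref{reg} applies to both and $\Sigma,\Sigma'\in\cS(r,\ell)$. All further estimates will be used outside an event of probability at most $5\delta$. As $1-39\delta>2\alpha$, Lemma \ref{couple} with $\varepsilon=0$ then applies. We treat the three terms of $\psi$ separately.

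\emph{Step 1: the term $\sqrt{p/n}$.} Take $w=0$. Draw $X$ from its marginal law and $g\sim N(0,I_q)$ independently, and put $h=\hat h+\sigma g/\sqrt\nu$ and $h'=\hat h-\sigma g/\sqrt\nu$. On $\mathcal E$, Lemma \ref{reg}(b) gives $h=(1-\sigma^2/\lambda)\tilde h$, and likewise for $h'$. Therefore
\[
\|h-h'\|\le\|\tilde h-\tilde h'\|+\tfrac1{12}|\lambda-\lambda'|,\qquad|\lambda-\lambda'|\le\tfrac13\big(\|h-h'\|+\|\tilde h-\tilde h'\|\big).
\]
So $\|h-h'\|\le2\|\tilde h-\tilde h'\|$, and Lemma \ref{reg}(c) gives $d_\Sigma(P')\ge\|g\|/(3\sqrt\nu)$. By Lemma \ref{elem}(a),
\begin{equation}\label{first}
\rho^*(r,\ell)\gtrsim\sqrt{p/n}.
\end{equation}

\emph{Step 2: the prior for $w$.} For $\tau>0$, let $w$ have density proportional to $(1+\|w\|^2)^{-n/2}e^{-\tau\|w\|^2/2}$. Given $(Y,w)$, the rows of $\tilde Z=\sigma^{-1}(I+YY^T/n)^{-1/2}Z$ are i.i.d.\ $N(0,(I+ww^T)^{-1})$. With $V=\tilde Z^T\tilde Z$, the likelihood of $w$ is proportional to $(1+\|w\|^2)^{n/2}e^{-w^TVw/2}$. Hence
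\[
w\mid X\sim N\big(0,(V+\tau I)^{-1}\big).
\]

We can write $V=(I+ww^T)^{-1/2}V_0(I+ww^T)^{-1/2}$ with $V_0\sim\mathcal W_q(n,I)$. Let $v_j$ and $v_j^0$ be the eigenvalues of $V$ and $V_0$ in increasing order. Then $v_j\le v_j^0$, because $(I+ww^T)^{-1}\preceq I$. Also $v_j^0\le v_{j+1}$, because the two matrices have the same compression to $w^\perp$. By Lemma \ref{elem}(b),
\begin{equation}\label{w2}
\E\|w\|^2=\E\tr(V+\tau I)^{-1}\le\frac{(q-n)_++3}{\tau}+2\sqrt{\frac q\tau}.
\end{equation}

\emph{Step 3: the coupling.} Draw $X$ from its marginal law, then $w'$ from the posterior, and then $g\sim N(0,I_q)$ independently. By the polar decomposition there is an orthogonal matrix $U$, depending only on $(X,w')$, such that
\[
A=(V+\tau I)^{-1/2}(I+w'w'^T)^{-1/2}U
\]
is symmetric and positive definite. Put
\[
w=(V+\tau I)^{-1/2}g,\qquad h'=\hat h+\sigma\nu^{-1/2}(I+w'w'^T)^{-1/2}Ug,
\]
and draw $h$ from \eqref{post} with fresh randomness. Both $(w,h)$ and $(w',h')$ then have the posterior law given $X$, and
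\[
\langle w,h'-\hat h\rangle=\sigma\nu^{-1/2}g^TAg .
\]
The matrix $(V+\tau I)^{-1}-A^2$ is positive semidefinite and has rank one. By interlacing,
\begin{equation}\label{trA}
\tr A\ge\sum_{j\ge2}(v_j+\tau)^{-1/2}\ge\tr(V_0+\tau I)^{-1/2}-\tau^{-1/2}.
\end{equation}

On $\mathcal E$, Lemma \ref{reg}(b) gives $\tilde h'=a_1h'-a_2\langle h',w'\rangle w'/\|w'\|^2$ with $1\le a_1\le4/3$ and $0\le a_2\le1/3$. Thus
\[
\langle w,\tilde h'-h\rangle\ge\frac{\sigma\,g^TAg}{\sqrt\nu}-\tfrac43|\langle w,h-\hat h\rangle|-|\langle w,h\rangle|-|\langle w',h'\rangle|\frac{\|w\|}{\|w'\|}.
\]
Since $w^T\Gamma w\le\sigma^2$ and $w'^T\Gamma'w'\le\sigma^2$, each of the three inner products on the right is a mixture of centred normal laws with variance at most $\sigma^2/n$. Moreover $\|w\|/\|w'\|=\OP(1)$. This follows from Markov's inequality and Lemma \ref{elem}(a), applied conditionally on $X$.

For every $y$ we have $\|\Gamma^{-1/2}y\|\ge|\langle w,y\rangle|/\sigma$. Lemma \ref{reg}(c) therefore gives $d_\Sigma(P')\ge g^TAg/(3\sqrt\nu)-\OP(1)$ on $\mathcal E$. As $g$ is independent of $A$, Lemma \ref{elem}(a) shows that, provided \eqref{w} holds,
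\begin{equation}\label{key}
\Pb(\tr A\ge a)\ge1-\delta\quad\Longrightarrow\quad\rho^*(r,\ell)\ge\frac{c\,a}{\sqrt n}-C .
\end{equation}
We use \eqref{key} only for $q\ge n/2$, where the constant $C$ can be absorbed by \eqref{first}.

\emph{Step 4: the term $\sqrt{\kappa(p-n-2)_+/n}$.} Let $k=q-n\ge2$. If $\kappa_1k<q$, this term is dominated by \eqref{first}. Otherwise take $\tau=4k/\kappa_1$, so that \eqref{w} follows from \eqref{w2}. The matrix $V$ has at least $k$ zero eigenvalues. By \eqref{trA},
\[
\tr A\ge\frac{k-1}{\sqrt\tau}\ge\sqrt{\frac{\kappa_1(k-1)}8}.
\]
Since $k-1=p-n-2$, the claim follows from \eqref{key}.

\emph{Step 5: the logarithmic term.} This term is dominated by \eqref{first} unless $n/2\le q\le2n$ and
\[
K:=\kappa_1\wedge\frac n{|n-q|+1}\ge2 .
\]
In that case it is at most $\log K+C$. Take $\tau=11n/K^2$. As $|n-q|+3\le3n/K$, \eqref{w2} gives $\E\|w\|^2\le2K$, so \eqref{w} holds.

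Write $V_0=G^TG$. Let $G_j$ be the $j$th column of $G$, and let $G_{-j}$ be $G$ with that column removed. By the Schur complement formula,
\[
R_j(z):=\frac1{[(V_0+zI)^{-1}]_{jj}}=z+z\,G_j^T(G_{-j}G_{-j}^T+zI)^{-1}G_j .
\]
Let $y\in I_K:=[\sqrt n/K,\sqrt n]$ and $z=\tau+y^2\le12y^2$. Lemma \ref{elem}(b), applied to $G_{-j}G_{-j}^T\sim\mathcal W_n(q-1,I)$, gives
\[
\E R_j(z)\le z+|n-q|+3+2\sqrt{nz}\le22\,y\sqrt n .
\]
From $v^{-1/2}=\frac2\pi\int_0^\infty(v+y^2)^{-1}dy$ and the Cauchy--Schwarz inequality,
\[
\frac\pi2\tr(V_0+\tau I)^{-1/2}\ge\sum_{j=1}^q\int_{I_K}\frac{dy}{R_j(\tau+y^2)}\ge\frac{(q\log K)^2}{\sum_{j}\int_{I_K}R_j(\tau+y^2)\,y^{-2}\,dy}.
\]
The last denominator has expectation at most $22q\sqrt n\log K$. By Markov's inequality, $\tr(V_0+\tau I)^{-1/2}\ge c\sqrt n\log K$ with probability at least $1-\delta$. Also $\tau^{-1/2}\le\sqrt n$, because $K\le n$. Now \eqref{trA}, \eqref{key} and \eqref{first} give $\rho^*(r,\ell)\gtrsim1+\log K$. This completes the proof.
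\end{proof}

It remains to treat the Wald ellipsoid.

\begin{proof}[Proof of Proposition \ref{wald}]
Take $\Sigma=\Sigma(0,\sigma^2I)$, which lies in $\cS(2,0)$ for small $\sigma$. Then $X=(Y,\sigma G)$ with $(Y,G)$ standard Gaussian. Put
\[
\hat x=G^TY/\|Y\|^2,\qquad V=G^T\big(I-YY^T/\|Y\|^2\big)G\sim\mathcal W_q(n-1,I).
\]
For $x\in\R^q$, let $Q_x$ be the projector onto $(1,\sigma x)$. Fix $Y$, $G$ and $x$, and let $\sigma\to0$. By \eqref{d} and block inversion,
\[
\|Q_x-\hat P\|_F\to0,\qquad d_\Sigma(Q_x)\to\|x\|,\qquad d_{\hat\Sigma}(Q_x)^2\to\Psi(x):=\|Y\|^2(x-\hat x)^TV^{-1}(x-\hat x).
\]
Since $P=Q_0$, coverage and Fatou's lemma imply $\Pb(\Psi(0)\le t)\ge1-\alpha$. By \eqref{wishart}, $\Psi(0)$ is a ratio $\chi^2_q/\chi^2_{n-q}$ of independent variables. Hence $t\gtrsim p/(n-p+1)$.

Let $e$ be a unit eigenvector for the largest eigenvalue of $V$, and put
\[
x_\pm=\hat x\pm\frac{\sqrt{t\|V\|}}{2\|Y\|}\,e .
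\]
Then $\Psi(x_\pm)=t/4$, so both $Q_{x_+}$ and $Q_{x_-}$ belong to the set for small $\sigma$. One of $x_\pm$ has norm at least $\sqrt{tV_{11}}/(2\|Y\|)$. Thus
\[
\Pb\big(\sqrt{tV_{11}}\le2\rho\|Y\|\big)\ge1-\alpha .
\]
As $V_{11}\sim\chi^2_{n-1}$ and $\|Y\|^2\sim\chi^2_n$, this forces $\rho\gtrsim\sqrt t$.
\end{proof}

\end{document}
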